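# Rumor Source Detection among Arbitrary Suspects: Pairwise Errors Determine the MAP Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor spreads on a regular tree of degree $\delta\ge3$ under the susceptible-infected (SI) model, and its source is one of $k$ known suspects. Dong, Zhang and Tan showed that, under a uniform prior, the maximum *a posteriori* (MAP) estimator errs most often when the suspects are connected. We determine the error, up to an absolute constant factor, for every finite suspect set and every prior. First, if the suspects are at least $d$ hops apart, the MAP error equals the sum of the pairwise errors up to a factor $1+O(2^{-d})$. This holds uniformly in $\delta$, $k$, the prior and the number $n$ of infected nodes. Second, with $a=1/(\delta-2)$, the limiting error for two equally likely suspects at distance $d$ is asymptotic to an explicit constant times $(a\pi)^d/(d!\,d^{4a+1/2})$. Third, we find the largest error over all sets of $k$ equally likely suspects at least $d$ hops apart, up to a factor $1+O(1/d)$. For large $k$ and $d$ it is twice the two-suspect error if $d$ is odd, and $\delta$ times that error if $d$ is even. Fourth, the worst error over all priors is $e^{o(d)}\gamma_\delta^d/d!$, for an explicit $\gamma_\delta>a\pi$.

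## I. Introduction

An investigator who looks for the origin of an epidemic or a rumor usually starts from a list of candidates. Some are more plausible than others, and they may be clustered or scattered over the network. Both features should affect how reliably a snapshot of the infected nodes reveals the source.

Dong, Zhang and Tan [1] formulated this problem for the SI model on regular trees. Let $\mathbf{P_e}(n)$ be the MAP error when $n$ nodes are infected, and let $\varepsilon_d(n)$ be its value for two equally likely suspects at distance $d$. Their general result [1, Theorems 3 and 5] is that any $k$ equally likely suspects satisfy

$$\mathbf{P_e}(n)\le \frac{2(k-1)}{k}\,\varepsilon_1(n),\tag{1}$$

with equality when the suspects are connected. This bound does not depend on where the suspects are. For $\delta=3$ and large $k$ and $n$ it is close to $1/2$, however far apart they lie. We give a two-sided estimate that holds for each suspect set and each prior, and deduce the asymptotically sharp form of (1) under a minimum distance constraint.

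### A. Related Works

Shah and Zaman [2], [3] introduced rumor centrality, proved that it is proportional to the likelihood on regular trees, and computed the limiting detection probability of its maximizer. For two suspects, [1, Theorem 4] shows that $\varepsilon_d(n)$ decreases with $d$. For $\delta\ge3$ it evaluates the limit $\varepsilon_d(\infty)$ when $d=1$ and when $(\delta,d)=(3,2)$.

The best general estimate of $\varepsilon_d(\infty)$ known to us is due to Khim and Loh [4, Theorem 2], who adapt an argument of Bubeck, Devroye and Lugosi [5]. For fixed $\delta$ it gives

$$\varepsilon_d(\infty)\le\exp\left(-(\tfrac12+o(1))\,d\log d\right).$$

Matsuta and Uyematsu [6] found the distribution of the distance from the source to the rumor center. Addario-Berry et al. [7] determined the order of the logarithm of the optimal confidence set size, and Wang et al. [8] studied detection from several observations. We know of no earlier two-sided estimate of the MAP error for general suspect sets or priors.

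We use three established ideas. The nested Pólya urns along a path are from [1]; see also [4]. Reversing a union bound by a second moment goes back to Chung and Erdős [9], and was applied to decoding errors by Séguin [10]. The changes of measure in our asymptotic results follow Chernoff [11] and Bahadur and Ranga Rao [12].

### B. Our Contributions

1) For every finite suspect set and prior, the union bound is tight up to an absolute constant, and it becomes asymptotically exact as the suspects separate (Theorem 1). The main new step is to bound the total overlap of triples of suspects by the total overlap of pairs, with no restriction on the prior.

2) We find the exact asymptotics of $\varepsilon_d(\infty)$, including the constant factor (Theorem 2). The leading term of the exponent is twice that of the bound in [4].

3) We extend (1) to every minimum distance $d$, with a leading factor that is sharp for all $k$, $n$ and $\delta$ (Theorem 3).

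4) We find the exponential rate by which non-uniform priors worsen the worst case (Theorem 4).

### C. Organization

Section II sets up the model. Section III states the four theorems and then proves them. Section IV concludes, and the lemmas are proved in the Appendix.

## II. Rumor Spreading Model and Rumor Source Estimator

Table I collects the notation. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They never depend on $\delta$, $n$, $d$, the suspect set or the prior.

**Table I. Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $a$, $b$ | $1/(\delta-2)$ and $\delta-1$, so that $a\delta\le3$ and $ab\le2$ |
| $S$, $\mu_s$ | suspect set, and prior probability of $s\in S$ |
| $p_v(g)$ | probability of the snapshot $g$ when $v$ is the source |
| $\Lambda_r$ | likelihood ratio along a path of length $r$ |
| $m(B)$, $U$ | overlap of $B\subseteq S$, and the sum of all pair overlaps |
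| $\lambda(\theta)$ | $a\pi/\sin(\pi\theta)$, for $0<\theta<1$ |

### A. Rumor Spreading Model

The network is the infinite $\delta$-regular tree with $\delta\ge3$. The source is drawn from a finite set $S$ according to a prior $\mu$ with all $\mu_s>0$. We call $S$ *$d$-separated* if distinct suspects are at distance at least $d$. Every set is $1$-separated.

Transmission times across edges are independent and exponential with rate one. Equivalently, $G_1$ consists of the source, and $G_{n+1}$ is obtained from $G_n$ by infecting a uniformly chosen uninfected neighbor of $G_n$. We observe $G_n$.

### B. Rumor Source Estimator: Maximum a Posteriori (MAP)

The MAP estimator maximizes $\mu_sp_s(G_n)$ over $s\in S$. Its error probability is

$$\mathbf{P_e}(n)=\sum_g\Big(\sum_{s\in S}\mu_sp_s(g)-\max_{s\in S}\mu_sp_s(g)\Big).\tag{2}$$

One can simulate $G_{n+1}$ from $G_n$ without knowing the source. Hence $\mathbf{P_e}(n)$ is nondecreasing in $n$, and $\varepsilon_d(\infty)=\lim_n\varepsilon_d(n)$ exists.

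### C. Likelihood Ratios and Overlaps

Fix a path $v_0,\dots,v_r$ and let $v_0$ be the source. Let $Z_h$ count the infected nodes on the $v_h$ side of the edge $v_{h-1}v_h$. The rumor centrality formula of [2] gives

$$\Lambda_r:=\frac{p_{v_r}(G_n)}{p_{v_0}(G_n)}=\prod_{h=1}^r\frac{Z_h}{n-Z_h}.\tag{3}$$

Put $\Lambda_0=1$ and $H_r(x)=\mathbb P(\Lambda_r>x)$. For $B\subseteq S$, define the *overlap* of $B$ and the *pairwise sum* by

$$m(B)=\sum_g\min_{s\in B}\mu_sp_s(g),\qquad U=\sum_{\{s,t\}\subseteq S}m(s,t),$$

where the last sum is over unordered pairs of distinct suspects. Thus $m(s,t)$ is $\mu_s+\mu_t$ times the MAP error of the problem in which $s$ and $t$ are the only suspects. If $s$ and $t$ are at distance $r$, then

$$m(s,t)=\mathbb E\min(\mu_t,\mu_s\Lambda_r),\qquad \varepsilon_r(n)=\tfrac12\,\mathbb E\min(1,\Lambda_r).\tag{4}$$

## III. Detection Probability in Regular Trees: Analytical Results

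### A. Main Results

*(1) The case of arbitrary suspects and priors*

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\delta\ge3$, $n\ge1$ and $d\ge1$, every finite $d$-separated suspect set and every prior on it,*

$$\frac{U}{1+C\,2^{-d}}\le\mathbf{P_e}(n)\le U.$$

*Remark 1:* The case $d=1$ covers all finite suspect sets. For a uniform prior on $k$ suspects, let $A_r$ be the number of pairs at distance $r$. Then

$$U=\frac2k\sum_{r\ge1}A_r\,\varepsilon_r(n).\tag{5}$$

So the distance distribution of $S$ determines the error up to a factor $1+O(2^{-d})$. The theorem fails on the line ($\delta=2$), where $\varepsilon_r(n)\to1/2$ and hence $U\to(k-1)/2$.

*(2) The case of two suspects*

**Theorem 2.** *Let $\delta\ge3$.*

*i) For $1\le d<n$, we have $(ca/d)^d\le\varepsilon_d(n)\le(a\pi)^d/(2\,d!)$.*

*ii) For all $d,n\ge1$, we have $\varepsilon_{d+1}(n)\le Ca\,\varepsilon_d(n)/(d+1)$.*

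*iii) For fixed $\delta$, as $d\to\infty$,*

$$\varepsilon_d(\infty)\sim\frac{\Gamma(1+2a)^3}{2\,\Gamma(1+a)^2}\Big(\frac\pi2\Big)^{4a-3/2}\frac{(a\pi)^d}{d!\;d^{4a+1/2}}.$$

*(3) The worst suspect set with a given minimum distance*

Let $\kappa=2$ if $d$ is odd, and $\kappa=\delta$ if $d$ is even. Write $k-1=q(\kappa-1)+q'$ with integers $q\ge0$ and $0\le q'<\kappa-1$, and set

$$M=q\binom\kappa2+\binom{q'+1}2.$$

**Theorem 3.** *Let $\delta\ge3$, $k\ge2$ and $n>d\ge1$. Let $\mathbf P^*$ be the supremum of $\mathbf{P_e}(n)$ over all $d$-separated sets of $k$ equally likely suspects. Then*

$$\frac1{1+C\,2^{-d}}\le\frac{\mathbf P^*}{(2M/k)\,\varepsilon_d(n)}\le1+\frac Cd.$$

*Remark 2:* For odd $d$ the factor $2M/k$ equals $2(k-1)/k$, as in (1). For even $d$ it tends to $\delta$ as $k\to\infty$. Therefore replacing $\varepsilon_1$ by $\varepsilon_d$ in (1) gives a false statement for large even $d$. The reason is that $\delta$ suspects can then surround one node at mutual distance exactly $d$.

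*(4) The worst prior with a given minimum distance*

Let $\theta_*\in(0,1/2)$ solve $\pi\cot(\pi\theta_*)=\frac12\log b$, and put

$$\gamma_\delta=b^{\theta_*/2}\lambda(\theta_*)=\min_{0<\theta<1}\frac{\pi(\delta-1)^{\theta/2}}{(\delta-2)\sin(\pi\theta)}.$$

**Theorem 4.** *Fix $\delta\ge3$. Let $\mathbf P^{**}(d)$ be the supremum of $\mathbf{P_e}(n)$ over all $n$, all finite $d$-separated sets and all priors. Then*

$$e^{-o(d)}\,\frac{\gamma_\delta^d}{d!}\le\mathbf P^{**}(d)\le\delta\,e^{b\lambda(\theta_*)}\,\frac{\gamma_\delta^d}{d!},$$

*where the upper bound holds for every $d\ge1$ and the lower bound holds as $d\to\infty$.*

*Remark 3:* Since $\gamma_\delta>a\pi$, a non-uniform prior can be exponentially worse in $d$ than every uniform one. For $\delta=3$ the two bases are $\gamma_3\approx3.71$ and $\pi$.

### B. Estimates from the Pólya's Urn Model

A *configuration* of size $r\ge1$ is a set $z=\{z_1>\dots>z_r\}\subseteq\{1,\dots,n-1\}$. We call the integers $1,\dots,n-1$ *sites*. Let $P(z)=\mathbb P(Z_1=z_1,\dots,Z_r=z_r)$, and define

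$$w_\alpha(x)=\prod_{i=1}^{x-1}\Big(1+\frac\alpha i\Big),\qquad W(z)=\frac{w_a(n-z_1)\,w_a(z_r)}{w_{2a}(n)}.$$

For $0<\theta<1$ the function $x^{\theta-1}(n-x)^{-\theta}$ is convex on $(0,n)$. Comparing each term with the integral over the unit interval centered at it gives

$$\sum_{x=1}^{n-1}x^{\theta-1}(n-x)^{-\theta}\le\frac\pi{\sin(\pi\theta)}.\tag{6}$$

The next lemma is proved in Appendix A.

**Lemma 5.** *i) For every configuration of size $r$,*

$$P(z)=W(z)\prod_{x\in z}\frac ax,\qquad c\Big(\frac{(n-z_1)z_r}{n^2}\Big)^a\le W(z)\le1.\tag{7}$$

*ii) Let $z,z'$ be configurations, possibly of different sizes, with $\min z'\ge\min z$. If $\max z'\le\max z$, then $W(z')\ge W(z)$. If $\max z'\le n/2$, then $W(z')\ge W(z)/2$.*

*iii) For $r\ge0$, $x>0$ and $0<\theta<1$,*

$$\mathbb E\Lambda_r^\theta\le\frac{\lambda(\theta)^r}{r!},\qquad H_r(x)\le x^{-\theta}\frac{\lambda(\theta)^r}{r!},\tag{8}$$

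$$\mathbb P(\Lambda_r>0)\le\frac{(a(1+\log n))^r}{r!}.\tag{9}$$

*For $1\le r<n$,*

$$\varepsilon_r(n)\ge(ca/r)^r.\tag{10}$$

*iv) Let $r\ge1$, and let $Y_1,\dots,Y_r$ be independent $\mathrm{Beta}(\theta,1-\theta)$ variables. Put $\Xi=\sum_h\log\frac{Y_h}{1-Y_h}$ and $K_a=\Gamma(1+2a)/\Gamma(1+a)^2$. For $x>0$,*

$$\lim_{n\to\infty}\mathbb E\min(1,x\Lambda_r)=K_a\frac{\lambda(\theta)^r}{r!}\,\mathbb E\Big[\min(1,xe^\Xi)\,e^{-\theta\Xi}\,\big(Y_{\min}(1-Y_{\max})\big)^a\Big].\tag{11}$$

### C. Proof of Theorem 1: Arbitrary Suspects and Priors

Three distinct suspects $s,t,u$ have a unique *median* $o$, the node common to the three paths between them. Their distances from $o$ are their *legs*, one of which may be zero. Write $\mathbb P_o$ for the law with source $o$. For $v\in\{s,t,u\}$ and $\tau>0$, let

$$E_v=E_v(\tau)=\{\mu_vp_v(G_n)>\tau\,p_o(G_n)\}.$$

If $v$ has leg $r$, then $\mathbb P_o(E_v)=H_r(\tau/\mu_v)$. A snapshot that contains two of the three suspects also contains $o$. Hence, for $B\subseteq\{s,t,u\}$ with $|B|\ge2$,

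$$m(B)=\int_0^\infty\mathbb P_o\Big(\bigcap_{v\in B}E_v\Big)\,d\tau.\tag{12}$$

We need two lemmas, proved in Appendices B and C.

**Lemma 6.** *For every $\tau>0$ and every labeling of the three suspects,*

$$\mathbb P_o(E_s\cap E_t\cap E_u)\le\mathbb P_o(E_s\cap E_t)\,\mathbb P_o(E_u)\le\mathbb P_o(E_s)\,\mathbb P_o(E_t)\,\mathbb P_o(E_u).$$

Put $\eta=e^{-12}$ and $\rho(r)=\eta r+R_0$. Here $R_0\ge12$ is an absolute constant, chosen so that $e^{\rho(r)/2}\ge r$ for all $r\ge1$. Call $(r,T)$ *admissible* if

$$r\ge1,\qquad T\ge r\rho(r),\qquad\log n\ge\rho(r).$$

Admissibility is preserved when $T$ increases, or when $r$ decreases to a positive integer.

**Lemma 7.** *If $(D,T)$ is admissible, $0\le i\le D$ and $x>0$, then*

$$H_i(xe^{-T})\le C\,(C/a)^{D-i}\max(1,x^{-1/4})\;\mathbb P(\Lambda_D\ge e^{-T}).$$

*Remark 4:* Lemma 7 handles a distant suspect with a very large prior. The loss is exponential only in $D-i$. A loss exponential in $D$ would not be summable in Case 1 below.

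*Proof of Theorem 1.* Let $U_3$ be the sum of $m(B)$ over all triples $B\subseteq S$. Put $N=N(g,\tau)=\#\{s\in S:\mu_sp_s(g)>\tau\}$, and write $\langle f\rangle=\sum_g\int_0^\infty f\,d\tau$. By (2) and the definition of the overlaps,

$$\mathbf{P_e}(n)=\langle(N-1)^+\rangle,\qquad U=\Big\langle\binom N2\Big\rangle,\qquad U_3=\Big\langle\binom N3\Big\rangle.$$

The upper bound follows from $(N-1)^+\le\binom N2$. For the lower bound, note that

$$\binom N2^2=(N-1)^+\Big[\binom N2+\frac32\binom N3\Big].$$

The Cauchy–Schwarz inequality gives $U^2\le\mathbf{P_e}(n)\,(U+\frac32U_3)$. It therefore suffices to prove

$$U_3\le C\,2^{-d}\,U.\tag{13}$$

We do this by charging each triple to one of its pairs. Fix an ordering of $S$ by nonincreasing prior. Consider a triple $s,t,u$ in that order, so that $\mu_s\ge\mu_t\ge\mu_u$, and let its legs be $i,j,l$ respectively. We may assume $m(s,t,u)>0$, so all three distances are less than $n$. Set

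$$L=\max(i,j,l)\ge d/2,\qquad\rho=\rho(2L),\qquad T_L=2L\rho\ge4\eta L^2,\qquad T=\log(\mu_s/\mu_t).$$

Each triple is assigned to the first of the following cases that applies.

*Case 1: $\log n\ge\rho$ and $T\ge T_L$.* We charge the triple to $\{s,t\}$. With $D=i+j\le2L$, the pair $(D,T)$ is admissible. By (4), $m(s,t)\ge\mu_t\,\mathbb P(\Lambda_D\ge e^{-T})$. Substituting $\tau=x\mu_t$ in (12), and using Lemma 6 and $\mu_u\le\mu_t$, we get

$$m(s,t,u)\le\mu_t\int_0^\infty H_i(xe^{-T})\,H_j(x)\,H_l(x)\,dx.$$

By (8) with $\theta=1/4$ and with $\theta=3/4$,

$$H_j(x)H_l(x)\le\frac{(Ca)^{j+l}}{j!\,l!}\min(x^{-1/2},x^{-3/2}).$$

The function $\min(x^{-3/4},x^{-3/2})$ is integrable on $(0,\infty)$, so Lemma 7 yields

$$m(s,t,u)\le\frac{C^{1+j+l}\,a^l}{j!\,l!}\,m(s,t).$$

Given $s,t,j,l$, there are at most $\delta^l\le(3/a)^l$ choices of $u$. Also $j+l\ge d$. The total charge to $\{s,t\}$ is thus at most

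$$C\sum_{r\ge d}\frac{C^r}{r!}\,m(s,t)\le C\,2^{-d}\,m(s,t).$$

*Case 2: $\log n<\rho$, or $\mu_s\le e^{2T_L}\mu_u$.* Let $v$ be a member of the triple with leg $L$. We charge the triple to the remaining pair $B$, whose distance is some $D\le2L$. We claim that

$$m(s,t,u)\le C\,(a/16)^L\,m(B).\tag{14}$$

Since $(\rho/L)^L\le(2\eta)^Le^{R_0/(2\eta)}$ and $4e^7\eta<1/16$, we have

$$e^{6L}\,\frac{(2a\rho)^L}{L!}\le C\,(a/16)^L.\tag{15}$$

If $\log n<\rho$, then (9) and (15) give $\mathbb P_o(E_v)\le C(a/16)^L$ for all $\tau$. So (14) follows from (12) and Lemma 6.

Otherwise $\mu_s\le e^{2T_L}\mu_u$, and we split the integral (12) at $\tau_0=\mu_ue^{-T_L}$. For $\tau\ge\tau_0$ we have $\tau/\mu_v\ge e^{-3T_L}$. Apply (8) with $\theta=1/\rho$, for which $\lambda(\theta)\le2a\rho$. This bounds $\mathbb P_o(E_v)$ by the left side of (15). By Lemma 6, this range contributes at most $C(a/16)^Lm(B)$.

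For $\tau<\tau_0$, use the full product bound of Lemma 6, and (8) with $\theta=1/12$ on each leg. This range contributes at most

$$(Ca)^{D+L}\int_0^{\tau_0}(\mu_s/\tau)^{1/4}\,d\tau\le(Ca)^{D+L}\,\mu_u\,e^{-T_L/4}.$$

By (4) and (10), $m(B)\ge\mu_u(ca/D)^D$. The ratio of the contribution to $m(B)$ is therefore at most

$$a^L(CL)^{2L}e^{-\eta L^2}\le C\,(a/16)^L.$$

This proves (14). Given $B$ and $L$, there are at most $(2L+1)\delta^L$ choices of $v$. The total charge to $B$ is at most

$$C\sum_{L\ge d/2}(2L+1)(3/16)^L\,m(B)\le C\,2^{-d}\,m(B).$$

*Case 3: all remaining triples.* Now $T<T_L$ and $\mu_t>e^{T_L}\mu_u$. We charge the triple to $\{s,t\}$. Put $\tau=x\mu_t$ in (12) and use the product bound of Lemma 6. Apply (8) to the legs of $s,t,u$ with exponents $(\frac18,\frac18,\frac12)$ when $x\le1$, and $(\frac18,\frac78,\frac12)$ when $x>1$. This gives

$$m(s,t,u)\le(Ca)^{i+j+l}\,e^{-3T_L/8}\,\mu_t\int_0^\infty\min(x^{-3/4},x^{-3/2})\,dx.$$

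By (4) and (10), $m(s,t)\ge\mu_t(ca/(i+j))^{i+j}$. Hence

$$\frac{m(s,t,u)}{m(s,t)}\le a^l(CL)^{2L}e^{-\eta L^2}\le C\,a^l\,16^{-L}.$$

Given $s,t,L$, there are at most $(L+1)^2$ choices of $(j,l)$, and then at most $\delta^l$ choices of $u$. The total charge is at most

$$C\sum_{L\ge d/2}(L+1)^2(3/16)^L\,m(s,t)\le C\,2^{-d}\,m(s,t).$$

Adding the three cases proves (13), and with it the theorem. ∎

### D. Proof of Theorem 2: Two Suspects

*(1) Bounds for finite $n$*

*Proof of Theorem 2-i.* The lower bound is (10). The upper bound follows from (4), the inequality $\min(1,\Lambda_d)\le\Lambda_d^{1/2}$, and (8). ∎

*Proof of Theorem 2-ii.* Put $r=d+1$. We may assume $r<n$, since otherwise $\varepsilon_r(n)=0$. By (4) and (7),

$$2\varepsilon_r(n)=\sum_{|z|=r}F(z),\qquad F(z)=\frac{a^{|z|}\,W(z)}{\max\big(\prod_{x\in z}x,\ \prod_{x\in z}(n-x)\big)}.\tag{16}$$

Fix $0<\sigma<1/36$, and call a site $x$ *central* if $\min(x,n-x)\ge\sigma n$. By Lemma 5-ii, deleting a central site multiplies $F$ by at least $\sigma n/a$. Each configuration of size $d$ arises from at most $n$ such deletions. So the configurations with at least $r/2$ central sites contribute at most $4a\,\varepsilon_d(n)/(\sigma r)$ to (16).

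For the other configurations, use $F(z)\le\prod_{x\in z}a\,(x(n-x))^{-1/2}$. The sum of $(x(n-x))^{-1/2}$ over all sites is at most $\pi$ by (6). Over the noncentral sites it is at most $6\sqrt\sigma$. These configurations therefore contribute at most

$$\frac{(2a\pi)^r(6\sqrt\sigma)^{r/2}}{r!}.$$

By (10), this is at most $a\,\varepsilon_d(n)/r$ once $\sigma$ is a small enough absolute constant. ∎

*(2) Exact asymptotics*

The following local limit estimate is proved in Appendix D.

**Lemma 8.** *Take $\theta=1/2$ and $r=d$ in Lemma 5-iv. For fixed $a$, as $d\to\infty$,*

$$d^{4a+1/2}\,\mathbb E\Big[e^{-|\Xi|/2}\big(Y_{\min}(1-Y_{\max})\big)^a\Big]\longrightarrow\Big(\frac\pi2\Big)^{4a-3/2}\Gamma(1+2a)^2.$$

*Proof of Theorem 2-iii.* Take $x=1$ and $\theta=1/2$ in (11). Then $\lambda(\theta)=a\pi$ and $\min(1,e^\Xi)e^{-\Xi/2}=e^{-|\Xi|/2}$. Now apply (4) and Lemma 8. ∎

### E. Proof of Theorem 3: The Worst Suspect Set

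Root the tree at any node, and order the suspects by nondecreasing depth. The following lemma is proved in Appendix E.

**Lemma 9.** *Let $S$ be $d$-separated with $|S|=k$, and let $j\ge0$.*

*i) Each suspect has at most $\delta\,b^{d/2+j}$ suspects at distance $d+j$. At most $(\kappa-1)b^j$ of them precede it.*

*ii) We have $A_d\le M$, and some $d$-separated set of size $k$ attains equality.*

*Proof of Theorem 3.* For the lower bound, apply Theorem 1 and (5) to a set with $A_d=M$.

For the upper bound, we first note that $4M\ge(k-1)\min(k-1,\kappa-1)$. Indeed, $M=\binom k2$ if $q=0$. If $q\ge1$, then $k-1\le2q(\kappa-1)$, so $M\ge\kappa(k-1)/4$. Lemma 9-i now gives

$$A_{d+j}\le(k-1)\min\big(k-1,(\kappa-1)b^j\big)\le4Mb^j.$$

Iterating Theorem 2-ii gives, for $j\ge1$,

$$\varepsilon_{d+j}(n)\le\frac{(Ca)^j}{(d+1)\,(j-1)!}\,\varepsilon_d(n).$$

Since $ab\le2$, it follows that $\sum_{j\ge1}A_{d+j}\,\varepsilon_{d+j}(n)\le CM\varepsilon_d(n)/d$. Combine this with $A_d\le M$, (5) and $\mathbf{P_e}(n)\le U$. ∎

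### F. Proof of Theorem 4: The Worst Prior

*Proof of Theorem 4.* Write $\theta=\theta_*$ and $\lambda=\lambda(\theta_*)$, and order the suspects as in Lemma 9. If $s$ and $t$ are at distance $d+j$, then (4) and (8) give

$$m(s,t)\le\mu_s^\theta\mu_t^{1-\theta}\,\frac{\lambda^{d+j}}{(d+j)!}.$$

Sum over such pairs with $s$ preceding $t$. By Hölder's inequality and Lemma 9-i,

$$\sum\mu_s^\theta\mu_t^{1-\theta}\le\big(\delta\,b^{d/2+j}\big)^\theta\big(\delta\,b^j\big)^{1-\theta}=\delta\,b^{\theta d/2+j}.$$

Summing over $j$ and using $(d+j)!\ge d!\,j!$, we get $U\le\delta e^{b\lambda}\gamma_\delta^d/d!$. This is the upper bound.

For the lower bound, let $d\ge2$ and $N=b^{\lfloor d/2\rfloor}$. Give one node $s$ prior $1/2$. Choose $N$ nodes at distance $d$ from $s$ whose paths from $s$ pairwise differ within the first $\lfloor d/2\rfloor$ edges, and give each prior $1/(2N)$. This set is $d$-separated. Keeping only the pairs that contain $s$, Theorem 1 gives

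$$\mathbf{P_e}(n)\ge cU\ge\tfrac c2\,\mathbb E\min(1,N\Lambda_d).$$

Let $n\to\infty$ and apply (11). The $d$ summands of $\Xi$ are independent and identically distributed, with finite variance and mean $-\pi\cot(\pi\theta)=-\frac12\log b$. With probability tending to one, $\Xi=-\log N+o(d)$ and the largest absolute value of a summand is $o(d)$. On this event the expression inside the last expectation in (11) is at least $N^\theta e^{-o(d)}$. Hence

$$\mathbf P^{**}(d)\ge e^{-o(d)}\,b^{\theta d/2}\,\frac{\lambda^d}{d!}=e^{-o(d)}\,\frac{\gamma_\delta^d}{d!}.\qquad∎$$

## IV. Conclusion

On a regular tree of degree at least three, the two-suspect problems determine the MAP error for any finite suspect set and any prior. They do so up to an absolute constant in general, and asymptotically exactly for well-separated suspects. This yields the worst-case error at each large minimum distance, which for uniform priors depends on the parity of that distance.

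The constant $C$ that our proof gives in Theorem 1 is very large, and we have not tried to reduce it. Its best value remains open, as do the exact maximizers in Theorem 3 for fixed $d\ge2$ and the subexponential factor in Theorem 4.

## Appendix

### A. Proof of Lemma 5

i) A branch with $x$ infected nodes has $1+x(\delta-2)$ boundary nodes, whatever its shape. As in [1, Section III-B], it follows that $(Z_h)$ is a Markov chain of Pólya urns. Rescale so that each draw adds weight one. Then $Z_1$ counts the first color in $n-1$ draws with initial weights $(a,1+a)$. Given $Z_h=x\ge1$, the variable $Z_{h+1}$ counts the first color in $x-1$ draws with initial weights $(a,1)$. The beta-binomial formula gives, for $1\le y<x<n$,

$$\mathbb P(Z_1=x)=\frac ax\,\frac{w_a(x)\,w_a(n-x)}{w_{2a}(n)},\qquad\mathbb P(Z_{h+1}=y\mid Z_h=x)=\frac ay\,\frac{w_a(y)}{w_a(x)}.$$

The product telescopes to the formula for $P(z)$.

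Uniformly in $0\le\alpha\le2$ we have $\log w_\alpha(x)=\alpha\log x+O(1)$, which gives the lower bound on $W$. For the upper bound, $w_a(z_r)\le w_a(z_1)$. The product $w_a(z_1)w_a(n-z_1)$ has $n-2$ factors $1+a/i$, with each $i$ occurring at most twice. Its $h$th largest factor is at most $1+2a/h$, so the product is at most $w_{2a}(n)$.

ii) The function $w_a$ is increasing, and $w_a(n)\le2\,w_a(\lceil n/2\rceil)$ because $a\le1$.

iii) The case $r=0$ is trivial. For $r\ge1$ and $f\ge0$, (7) gives

$$\sum_{|z|=r}P(z)\prod_{x\in z}f(x)\le\frac1{r!}\Big(a\sum_{x=1}^{n-1}\frac{f(x)}x\Big)^r.\tag{17}$$

The choice $f(x)=(x/(n-x))^\theta$, with (6) and Markov's inequality, proves (8). The choice $f=1$ proves (9).

In (16), which uses only (4) and (7), the denominator of $F$ is at most $n^r$. Since $a\le1$,

$$2\varepsilon_r(n)\ge\frac{c\,a^r}{n^{r+2}}\sum_{|z|=r}(n-z_1)z_r=\frac{c\,a^r}{n^{r+2}}\binom{n+1}{r+2}\ge\frac{c\,a^r}{(r+2)^{r+2}}.$$

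To evaluate the sum, view $z$ as a composition of $n$ into $r+1$ positive parts, weighted by the product of the first and last parts. The generating function is $X^{r+1}/(1-X)^{r+3}$. This proves (10).

iv) We have $w_\alpha(x)\sim x^\alpha/\Gamma(1+\alpha)$. So, as $n\to\infty$ and $z/n\to y$,

$$n^rP(z)\longrightarrow K_a\,a^r\,\frac{(1-y_1)^a\,y_r^a}{y_1\cdots y_r},\qquad1>y_1>\dots>y_r>0.$$

The limit is the joint density of the partial products of independent variables, the first $\mathrm{Beta}(a,1+a)$ and the others $\mathrm{Beta}(a,1)$; compare [4, Lemma 3]. By Scheffé's lemma, $(Z_1,\dots,Z_r)/n$ converges in law to this density.

The function $\min(1,x\prod_h y_h/(1-y_h))$ is bounded and continuous on the open simplex, so its expectations converge. Symmetrize the limiting integral, which gives the factor $1/r!$, and write

$$\frac1y=y^{\theta-1}(1-y)^{-\theta}\Big(\frac y{1-y}\Big)^{-\theta}.$$

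This gives (11). ∎

### B. Proof of Lemma 6

The event for a leg of length zero is deterministic. Each other event $E_v$ depends only on the infected set in the branch at $o$ that contains $v$. By (3), with $n$ fixed, it is increasing in that set. These branches are distinct.

The process can be built from an urn that selects the branch at each step, together with an independent growth sequence for each branch. Given the branch sizes, the events are therefore independent. The conditional probability of $E_v$ is a nondecreasing function $f_v(X_v)$ of the size $X_v$ of its branch.

Given $X_u=x$, the other sizes are distributed as a Pólya urn with $\delta-1$ colors after $n-1-x$ draws. Hence $\mathbb E[f_s(X_s)f_t(X_t)\mid X_u=x]$ is nonincreasing in $x$. A nondecreasing and a nonincreasing function of $X_u$ have nonpositive covariance, which proves the first inequality. The same argument for two events proves the second, and also covers a leg of length zero. ∎

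### C. Proof of Lemma 7

For $T\ge0$, let

$$Q_r(T)=\mathbb P\Big(\prod_{h=1}^r\frac{Z_h}n\ge e^{-T}\Big),\qquad Q_0(T)=1.$$

By (3), $Q_D(T)\le\mathbb P(\Lambda_D\ge e^{-T})$. The *mass* of a set of sites is the sum of their reciprocals.

*Step 1: estimates up to exponential factors.* Let $(r,T)$ be admissible, and put

$$R=R(r,T)=\min\big(T/r,\ \log n,\ \rho(r)/a\big)\ge\rho(r).$$

We claim that

$$Q_h(T)\le C^r\frac{(aR)^h}{h!}\quad(0\le h\le r),\qquad Q_r(T)\ge c^r\frac{(aR)^r}{r!}.\tag{18}$$

For the upper bound there are three possibilities.

- If $R=T/r$, use Markov's inequality and (17) with $f(x)=(x/n)^{1/R}$. Since $\sum_xf(x)/x\le R$, this gives $Q_h(T)\le e^r(aR)^h/h!$.
- If $R=\log n$, use (9).
- If $aR=\rho(r)\ge\eta r$, then $(aR)^h/h!\ge\eta^r$, and $Q_h(T)\le1$ suffices.

For the lower bound, use only sites in $[ne^{-R/2},n/2]$. Every configuration of size $r$ there is counted by $Q_r(T)$, and has $W\ge ce^{-aR/2}\ge c^r$ by (7). The interval has mass at least $R/2-2$, and each of its sites is at least $e^{R/2}\ge r$. After any $r$ sites are removed, mass at least $R/2-3\ge R/4$ remains. Choosing the sites one at a time and dividing by $r!$ proves the claim.

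*Step 2: most configurations have many low sites.* We choose a small absolute constant $\beta\in(0,\eta/4]$, and then a large absolute constant $r_0$. Let $(r,T)$ be admissible with $r\ge r_0$, and put $K=\lceil e^{\beta r}\rceil$. Call a site *low* if it is at most $n/(4K)$. Since $n\ge e^{\eta r}$, a large enough $r_0$ ensures the following:

- $K\ge2r$ and $4K\le e^{\eta r/2}$;
- the sites that are not low have mass at most $2\beta r$;
- the sites in $(n/(4K),n/2]$ have mass at least $\beta r/2$, even after any $r$ of them are removed.

Call a configuration of size $r$ *good* if at least $r/2$ of its sites are low. If it is not good, its $h=\lfloor r/2\rfloor$ largest sites are not low. Deleting them decreases neither $W$ nor $\prod_x(x/n)$. So, by (7) and (18), such configurations contribute to $Q_r(T)$ at most

$$\frac{(2\beta ar)^h}{h!}\,Q_{r-h}(T)\le C^r\,(2\beta/\eta)^h\,Q_r(T).$$

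Here $C$ does not depend on $\beta$, and $h\ge r/3$. Fix $\beta$ so small that the right side is at most $Q_r(T)/2$. Good configurations then carry at least half of $Q_r(T)$.

*Step 3: changing $T$.* We show that, if $(r,T)$ is admissible or $r=0$, then

$$Q_r(T+r+y)\le C\,e^{y/4}\,Q_r(T)\qquad(y\ge0).\tag{19}$$

This is trivial for $r=0$. For $1\le r<r_0$ it follows from (18), because $R(r,T+r+y)\le(1+r+y)R(r,T)$.

Let $r\ge r_0$, and take a good configuration $z$ counted by $Q_r(T+\beta r)$. Replace one of its low sites $x$ by an unoccupied site $x'\in\{Kx,\dots,Kx+K-1\}$. There are at least $(r/2)(K/2)$ such moves. The resulting configuration $z'$ is counted by $Q_r(T)$. Since $x'\le2Kx\le n/2$, Lemma 5 gives $P(z')\ge P(z)/(4K)$.

Each $z'$ arises from at most $r$ moves, because $x'$ determines $x$. Hence

$$r\,Q_r(T)\ge\frac{rK}4\cdot\frac1{4K}\cdot\frac12\,Q_r(T+\beta r),$$

that is, $Q_r(T+\beta r)\le32\,Q_r(T)$. Iteration gives

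$$Q_r(T+r+y)\le32^{\,1+1/\beta+y/(\beta r)}\,Q_r(T).$$

This implies (19), as we may take $r_0$ with $\beta r_0\ge4\log32$.

*Step 4: changing $r$.* We show that, if $r\ge0$ and $(r+1,T)$ is admissible, then

$$Q_{r+1}(T)\ge c\,a\,Q_r(T).\tag{20}$$

For $r<r_0$, apply both parts of (18) to $(r+1,T)$ and use $R\ge1$.

For $r\ge r_0$, the pair $(r,T-\eta r)$ is admissible. Take a good configuration $z$ counted by $Q_r(T-\eta r)$, and insert an unoccupied site $x\in(n/(4K),n/2]$. Since $x/n\ge e^{-\eta r}$, the resulting configuration $z'$ is counted by $Q_{r+1}(T)$. Its minimum is unchanged because $z$ has a low site, so Lemma 5 gives $P(z')\ge aP(z)/(2x)$. Each $z'$ arises in at most $r+1$ ways. Therefore

$$(r+1)\,Q_{r+1}(T)\ge\frac a2\cdot\frac{\beta r}2\cdot\frac12\,Q_r(T-\eta r).$$

By (19), $Q_r(T-\eta r)\ge c\,Q_r(T)$. This proves (20).

*Step 5: returning to the likelihood ratio.* Put $y=\max(0,-\log x)$, so that $H_i(xe^{-T})\le H_i(e^{-T-y})$. Split a configuration $z$ of size $i$ into the set $z^+$ of its sites above $n/2$ and the remaining set $z^-$. Let

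$$h=|z^+|,\qquad\Lambda^+=\prod_{v\in z^+}\frac v{n-v}\ge1.$$

Sites $v\le n/2$ satisfy $v/(n-v)\le2v/n$. Hence, if $\Lambda_i>e^{-T-y}$, then $z^-$ is counted by $Q_{i-h}(T+(i-h)+y+\log\Lambda^+)$. Lemma 5 also gives $P(z)\le P(z^-)\prod_{v\in z^+}(a/v)$, with the convention $P(\emptyset)=1$.

Sum over $z^-$ using (19), and then over $z^+$ using (6) with $\theta=1/4$. We obtain

$$H_i(e^{-T-y})\le C\,e^{y/4}\sum_{h=0}^i\frac{\lambda(1/4)^h}{h!}\,Q_{i-h}(T).$$

By (20), $Q_{i-h}(T)\le(C/a)^{D-i+h}Q_D(T)$. Since $\lambda(1/4)=\sqrt2\,\pi a$, the sum over $h$ is at most $C(C/a)^{D-i}Q_D(T)$. As $e^{y/4}=\max(1,x^{-1/4})$, the lemma follows. ∎

### D. Proof of Lemma 8

Write $Y_h=\sin^2(\pi V_h/2)$ with $V_h$ independent and uniform on $(0,1)$. Each summand of $\Xi$ has density $1/(2\pi\cosh(x/2))$, with mean zero and variance $\pi^2$.

Put $\alpha=d\,V_{\min}$ and $\alpha'=d\,(1-V_{\max})$. Their joint density is

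$$\Big(1-\frac1d\Big)\Big(1-\frac{\alpha+\alpha'}d\Big)_+^{d-2}.$$

It tends to $e^{-\alpha-\alpha'}$, and is at most $e^{-(\alpha+\alpha')/2}$ for $d\ge4$. The quantity

$$J=d^{4a}\big(Y_{\min}(1-Y_{\max})\big)^a$$

is at most $(\pi^2\alpha\alpha'/4)^{2a}$, and tends to this value for fixed $\alpha,\alpha'$. The event $\max(\alpha,\alpha')>d/4$ has probability at most $2(3/4)^d$. Since $J\le d^4$, we may discard it.

Condition on $\alpha,\alpha'\le d/4$. The other $d-2$ variables $V_h$ are independent and uniform on $(\alpha/d,1-\alpha'/d)$. The corresponding summands of $\Xi$ have a density that is at least an absolute constant on $[-1,1]$. The conditional characteristic function $\chi$ of $\Xi$ therefore satisfies

$$|\chi(\xi)|\le\exp\big(-c\,d\min(\xi^2,1)\big).$$

By Fourier inversion,

$$\sqrt d\;\mathbb E\big[e^{-|\Xi|/2}\,\big|\,\alpha,\alpha'\big]=\frac1{2\pi}\int_{\mathbb R}\frac{4\,\chi(\zeta/\sqrt d)}{1+4\zeta^2/d}\,d\zeta.\tag{21}$$

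The range $|\zeta|>\sqrt d$ contributes $O(\sqrt d\,e^{-cd})$. On the remaining range the integrand is dominated by $4e^{-c\zeta^2}$. In particular, (21) is uniformly bounded.

Now fix $\alpha,\alpha'>0$. The two extreme summands are $O(\log d)$. The other summands have mean $O((\log d)/d)$, variance tending to $\pi^2$, and bounded third absolute moments. By Lyapunov's central limit theorem, $\chi(\zeta/\sqrt d)\to e^{-\pi^2\zeta^2/2}$. So (21) tends to $(2/\pi)^{3/2}$.

Dominated convergence in $(\alpha,\alpha')$ gives

$$\sqrt d\;\mathbb E\big[Je^{-|\Xi|/2}\big]\longrightarrow\Big(\frac2\pi\Big)^{3/2}\Big(\frac\pi2\Big)^{4a}\Gamma(1+2a)^2.\qquad∎$$

### E. Proof of Lemma 9

i) Put $D=d+j$ and $r=\lfloor(d-1)/2\rfloor$, and fix a suspect $t$. The paths from $t$ to two suspects at distance $D$ must differ within their first $D-r$ edges. Otherwise those suspects would be at distance at most $2r<d$. So there are at most $\delta\,b^{D-r-1}\le\delta\,b^{d/2+j}$ such suspects.

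A path of length $D$ from $t$ to an earlier suspect begins with at least $\lceil D/2\rceil$ steps toward the root. This leaves at most $b^{\lfloor D/2\rfloor-r}$ choices for its first $D-r$ edges. That number is at most $b^j$ for odd $d$, and at most $b^{j+1}$ for even $d$.

ii) A pair at distance $d$ has a midpoint $x$, which is a node if $d$ is even and the middle of an edge if $d$ is odd. For each such midpoint, let $k_x$ be the number of suspects at distance $d/2$ from $x$. They lie in distinct directions from $x$. Hence $k_x\le\kappa$ and $A_d=\sum_x\binom{k_x}2$.

For each of these $k_x$ suspects except the earliest, $x$ is the point at distance $d/2$ from it toward the root. A suspect can play this role for at most one $x$, and the first suspect of $S$ never does. Thus $\sum_x(k_x-1)\le k-1$. By convexity, $\sum_x\binom{k_x}2$ is largest when $q$ of the $k_x$ equal $\kappa$ and one more equals $q'+1$. This gives $A_d\le M$.

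To attain equality, start with one suspect and repeat the following step. Choose a suspect with an adjacent branch that contains no suspects; the initial suspect and any most recently added one have such a branch. Move a distance $d/2$ into that branch to a point $x$. Place new suspects at distance $d/2$ from $x$, in distinct directions other than the one just used. Add $\kappa-1$ suspects in each of $q$ steps, and $q'$ in a final step. The resulting set is $d$-separated and has $M$ pairs at distance $d$. ∎
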